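# Sharp Adaptive Region Selection in Functional Linear Models with Locally Self-Similar Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the null region of the slope in a functional linear model. The region has finitely many boundary points, and the slope grows at least like $ct^p$ at distance $t$ from each of them, with $c$ and $p$ unknown. The slope need not be smooth, but it may not be extremely flat at zeros inside its active region. The unknown covariance of the predictor is locally self-similar of order $\alpha>1/2$, as for Brownian, fractional Brownian and Matérn processes. Under moment conditions of any order above two, a single estimator has symmetric difference error at most $\{1+o_p(1)\}R_n$, where $R_n$ is an explicit multiple of $(\log\log n/n)^{1/(2p+2\alpha+1)}$. For Gaussian errors, we prove that $R_n$ is minimax over every nondegenerate compact interval of values of $p$, including the iterated logarithm and the constant.

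*Key words and phrases:* adaptive estimation, exact constant, functional data, information criterion, minimax lower bound, support estimate.

## 1. Introduction

In the functional linear model, we observe independent copies $(Y_i,X_i)$ of a scalar response and a random curve, related by

$$Y_i=a+\int_0^1X_i(t)\beta(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$

The errors are independent of the curves and have mean zero and variance $\sigma^2>0$. The null region $N(\beta)$ is the part of $[0,1]$ on which $\beta$ vanishes. We measure the error of an estimate $\tilde N$ by $\Delta_\beta(\tilde N)=|\tilde N\triangle N(\beta)|$, the length of the symmetric difference.

James et al. (2009), Zhou et al. (2013) and Lin et al. (2017) obtained null regions from sparse estimates of the slope, and Grollemund et al. (2019) gave a Bayesian method. Hall and Hooker (2016) studied a single truncation point and observed that it becomes harder to estimate as the slope becomes flatter there. Huang and Wang (2022) introduced an information criterion for B-spline models with $P=o(n^{1/2})$ knot intervals. For piecewise Lipschitz slopes that grow at least like $t^p$ at each boundary point, their Theorem 3 gives the error $o_p(P^{-(1-\delta)/(2p+1)})$ for every $\delta>0$. This bound is always of larger order than $n^{-1/(4p+2)}$. It requires a penalty chosen according to $p$ and at least eight error moments, and it has no matching lower bound. Moreover, its eigenvalue assumption is incompatible with its assumption that the predictor is square integrable (Proposition 1).

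Several results outside region selection are closely related. With direct observations, Mallik et al. (2013) located the point where a regression function leaves its baseline with a cusp of order $p$ at the rate $n^{-1/(2p+1)}$; see Hušková et al. (2026) for recent work. Goldenshluger et al. (2006) found minimax rates for locating a jump observed through a known convolution. An iterated logarithm is the price of adaptation in several testing problems (Spokoiny, 1996), including global testing in (1.1) (Hilgert et al., 2013). The closest such result is that of Armstrong (2015), who tested a directly observed function at a known point and left the sharp constant open.

In this paper, we determine the exact first-order error of region selection when $p$ is unknown. The predictor is assumed to be locally self-similar of order $\alpha>1/2$, with local intensity $\kappa(t)$. For boundary points $z_1,\dots,z_B$ and $\gamma=2p+2\alpha+1$, the answer is

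$$R_n=\Big\{\sum_{b=1}^B\kappa(z_b)^{-1/(\gamma-1)}\Big\}^{1-1/\gamma}\left\{\frac{2\gamma\,\Gamma(p+\alpha+1)^2}{\Gamma(p+1)^2}\,\frac{\sigma^2\log\log n}{c^2n}\right\}^{1/\gamma}.\tag{1.2}$$

On the slope classes of Section 3, and under moment conditions of any order above two, our estimator attains $R_n$ without knowing any quantity in (1.2) other than $n$. For Gaussian errors, no estimator attains $CR_n$ with $C<1$ uniformly over an interval of exponents. With $B$ boundary points of equal intensity, $R_n$ is $B^{1-1/\gamma}$ times the error for one point, rather than $B$ times. The estimator achieves this by pooling evidence across boundary points.

Section 2 describes the estimator, and Section 3 states its properties and the lower bound. Section 4 verifies the covariance assumptions in examples. Section 5 discusses limitations. All proofs are in the supplementary materials that follow.

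## 2. Methodology

### 2.1 Templates

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Define

$$[f,g]_n=\sum_{i=1}^n\langle X_i-\bar X,f\rangle\langle X_i-\bar X,g\rangle+\langle f,g\rangle,\qquad \|g\|_n^2=[g,g]_n .$$

For $n\ge16$, let $L_n=\log\log n$ and $m=6+\lfloor L_n^{1/2}\rfloor$. The *cells* of level $j$ are the closed dyadic subintervals of $[0,1]$ of length $h_j=2^{-j}$.

A *template* $\theta$ is a set of cells of one level, with a sign $s_Q\in\{-1,1\}$ and a height $v_Q\in\{0,\dots,m\}$ for each cell $Q$. At least one height must be positive. The set

$$\mathcal K_\theta=\{g\in L^2[0,1]:\ s_Qg\ge v_Q\text{ a.e. on each cell }Q\text{ of }\theta\}$$

is closed and convex, and does not contain zero. Let $g_\theta$ be its element of least $\|\cdot\|_n$ norm, and put

$$D_\theta=\|g_\theta\|_n,\qquad w_{\theta i}=\frac{\langle X_i-\bar X,g_\theta\rangle}{D_\theta},\qquad Z_\theta=\sum_{i=1}^nw_{\theta i}Y_i.\tag{2.1}$$

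Then $\sum_iw_{\theta i}=0$ and $\sum_iw_{\theta i}^2\le1$. Building a linear statistic from the closest point of a convex set is a classical idea; see Donoho (1994) and Goldenshluger et al. (2015).

We estimate the error variance by

$$\hat\sigma^2=\frac1n\min_g\Big\{\sum_{i=1}^n\big(Y_i-\bar Y-\langle X_i-\bar X,g\rangle\big)^2+n^{1/2}\|g\|^2\Big\}.\tag{2.2}$$

For a collection $\mathcal Q$ of cells of one level, let $S(\mathcal Q)$ be the maximum of $|Z_\theta|/\hat\sigma$ over templates whose cells belong to $\mathcal Q$. We write $S(Q)=S(\{Q\})$ and $S(\emptyset)=0$.

### 2.2 The Selection Procedure

The procedure scans several scales, in the spirit of Dümbgen and Spokoiny (2001). Set

$$j_0=\lceil\log_2\log n\rceil,\qquad J=\lceil\log_2n\rceil,\qquad \tau_n=(2L_n)^{1/2}+L_n^{1/4},\qquad \tau_n'=L_n^{1/4}.$$

**Step 1.** Keep the cells of level $j_0$ with $S(Q)\le\tau_n$, and merge adjacent kept cells into runs. Discard runs shorter than $(\log n)^{-1/2}$. Extend each remaining run by one cell on either side, within $[0,1]$. An end of a resulting interval is *free* if it is neither $0$ nor $1$. Set $\tau=\tau_n$.

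**Step 2.** For $j=j_0+1,\dots,J$, do the following.

(a) Take the free ends in turn. Number the level-$j$ cells of the corresponding interval $1,2,\dots$, starting from that end. Let $k\le m$ be the largest number whose cell has $S(Q)>\tau$, and remove cells $1,\dots,k-1$. If there is no such $k$, remove nothing.

(b) Renumber the cells. Let $\mathcal Q_j$ collect the cells numbered $4,\dots,m$ from all the free ends. If $S(\mathcal Q_j)>\tau_n$, set $\tau=\tau_n'$ for all later levels.

**Step 3.** Return the union $\hat N$ of the intervals.

Step 2(b) is the pooling step. Evidence from all boundary points together identifies the relevant scale, after which each point can be located with a lower threshold.

### 2.3 Interpretation and Computation Issues

Consider the residual sum of squares penalized by $\|g\|^2$, and any linear model of slopes that vanish on the cells of $\theta$. The function $g_\theta$ is $[\cdot,\cdot]_n$-orthogonal to this model, so adding it lowers the minimized criterion by exactly $Z_\theta^2$. Comparing $S$ with $\tau_n$ is therefore an information criterion with penalty $\hat\sigma^2\tau_n^2\sim2\hat\sigma^2\log\log n$ for one regressor. This is the penalty of Hannan and Quinn (1979).

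Each template requires one convex quadratic minimization. A collection of $k$ cells carries at most $(2m+3)^k$ templates. When the number of free ends is bounded, the procedure thus uses at most $(\log n)^{1+o(1)}$ such minimizations.

## 3. Theoretical Properties

We first explain why the design assumption of Huang and Wang (2022) must be replaced. Labels of the form (A·) refer to their accepted manuscript. Let $\boldsymbol Z$ have entries $\langle X_i,B_k\rangle$, where $B_1,\dots,B_{P+d}$ are the B-splines of fixed degree $d$ on $P$ equal intervals. Their (A2) requires $\lambda_{\min}(n^{-1}\boldsymbol Z^T\boldsymbol Z)$ to be at least a constant times $P^{-1}$, and their (A3) requires $E\|X\|^2<\infty$.

**Proposition 1.** *If $E\|X\|^2<\infty$, then $\lambda_{\min}(n^{-1}\boldsymbol Z^T\boldsymbol Z)=O_p(P^{-2})$. Hence (A2) and (A3) cannot both hold as $P\to\infty$.*

Write $\mu=EX$ and $\|g\|_X^2=\operatorname{Var}\langle X,g\rangle$. Our moment assumption is the following.

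**(C1)** $E\|X\|^2<\infty$. For some $r\in(2,3]$ and $K<\infty$, we have $E|\varepsilon|^r<\infty$ and $E|\langle X-\mu,g\rangle|^r\le K\|g\|_X^r$ for all $g\in L^2[0,1]$.

Every Gaussian element of $L^2[0,1]$ meets the conditions on $X$. The next two lemmas place no further restriction on the covariance. Put $\xi_\theta=\sum_iw_{\theta i}\varepsilon_i$.

**Lemma 1.** *(a) If $\beta=0$ on the cells of $\theta$, then $|Z_\theta|\le|\xi_\theta|+\|\beta\|$.*

*(b) If $\beta/y\in\mathcal K_\theta$ for some $y>0$, then $Z_\theta\ge yD_\theta-|\xi_\theta|-\|\beta\|$.*

**Lemma 2.** *Under (C1), there are numbers $\rho_n\to0$, a constant $K_1$, and events $\mathcal E_n$ determined by the curves, with $\Pr(\mathcal E_n)\to1$, such that the following hold.*

*(a) On $\mathcal E_n$, $\|g\|_n^2\ge(1-\rho_n)n\|g\|_X^2$ for all $g\in L^2[0,1]$.*

*(b) For every nonrandom template $\theta$ and every $x\ge0$,*
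$$\Pr\{|\xi_\theta|>\sigma(x+1),\ \mathcal E_n\}\le2e^{-x^2/2}+K_1n^{1-r/2}.$$

*(c) $\hat\sigma^2-\sigma^2=O_p(n^{2/r-1})$, uniformly over slopes of bounded norm.*

Next we define the slopes. Fix positive constants $c,\ell,\Lambda,\bar p$. For $0\le p\le\bar p$, let $\mathcal B(p)$ consist of all $\beta$ with the following properties.

**(B1)** $\|\beta\|\le\Lambda$. Points $0=z_0<z_1<\dots<z_{B+1}=1$, at least $2\ell$ apart, divide $[0,1]$ into intervals that are alternately null ($\beta=0$ a.e.) and active ($\beta\ne0$ a.e.). The union of the closed null intervals is $N(\beta)$.

**(B2)** For $1\le b\le B$, let $o_b=1$ if the active side of $z_b$ is the right, and $o_b=-1$ otherwise. There is a sign $s_b$ such that $s_b\beta(z_b+o_bt)\ge ct^p$ for $0<t<\ell$.

**(B3)** Every subinterval $I$ of an active interval contains an interval of length $|I|/\Lambda$ on which $\beta$ has constant sign and $|\beta|\ge\exp(-\Lambda/|I|)$.

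Continuity is not required, and (B3) permits finitely many zeros of any finite order. In particular, a slope that satisfies (A1), (A8) and (A10) of Huang and Wang (2022), and whose interior zeros have finite order, belongs to $\mathcal B(p)$ for suitable constants.

The remaining assumptions describe the covariance at small scales. For a function on $\mathbb R$, put

$$\hat f(\omega)=\int f(t)e^{-i\omega t}dt,\qquad |f|_s^2=\frac1{2\pi}\int|\omega|^{2s}|\hat f(\omega)|^2d\omega .$$

Fix $\alpha>1/2$ and a continuous function $\kappa:[0,1]\to(0,\infty)$. Consider any sequence $h\to0$, any finite set of points $x_{b,h}$ with distinct limits $x_b$, and any fixed compactly supported functions $f_b$, such that

$$F_h(t)=\sum_bf_b\{(t-x_{b,h})/h\}$$

is supported in $(0,1)$.

**(C2)** If the $f_b$ are infinitely differentiable, then for all $g\in L^2[0,1]$,
$$\langle F_h,g\rangle^2\le h^{1-2\alpha}\Big\{\sum_b\frac{|f_b|_\alpha^2}{\kappa(x_b)}+o(1)\Big\}\|g\|_X^2,$$
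where the $o(1)$ term does not depend on $g$.

**(C3)** If the $f_b$ are bounded and $|f_b|_{-\alpha}<\infty$, then
$$\|F_h\|_X^2\le h^{1+2\alpha}\Big\{\sum_b\kappa(x_b)|f_b|_{-\alpha}^2+o(1)\Big\}.$$

We call $X$ *locally self-similar of order $\alpha$* when both hold. Near $t$, it then behaves like a process with spectral density $\kappa(t)|\omega|^{-2\alpha}$. The upper bound uses only (C2), and the lower bound only (C3).

With $\gamma=2p+2\alpha+1$, define

$$\Omega(p)=\frac{\Gamma(p+1)^2}{\gamma\,\Gamma(p+\alpha+1)^2},\qquad W=\Big\{\sum_{b=1}^B\kappa(z_b)^{-1/(\gamma-1)}\Big\}^{\gamma-1},\qquad R_n(\beta,p)=\Big\{\frac{2\sigma^2WL_n}{c^2\Omega(p)n}\Big\}^{1/\gamma}.\tag{3.1}$$

This is (1.2), and it is zero when $B=0$. Suprema over $\beta$ below also run over the intercept.

**Theorem 1.** *Under (C1) and (C2), for every $\delta>0$,*
$$\sup_{0\le p\le\bar p}\ \sup_{\beta\in\mathcal B(p)}\Pr\Big\{\Delta_\beta(\hat N)>(1+\delta)R_n(\beta,p)\ \text{ or }\ |N(\beta)\setminus\hat N|>\delta R_n(\beta,p)\Big\}\to0 .$$

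The lower bound holds locally, around each configuration of boundary points. Let $N_0$ be a null region as in (B1), with $B\ge1$ and all spacings greater than $2\ell$. Let $\mathcal B_n(p,N_0)$ consist of the slopes in $\mathcal B(p)$ that are positive outside $N(\beta)$, satisfy $|N(\beta)\triangle N_0|\le1/\log n$ and, when $p>1$, are Lipschitz with constant $3c$. We take $\Lambda$ so large that

$$\Lambda\ge\max(3,3c)\quad\text{and}\quad c(x/3)^{\bar p}\ge e^{-\Lambda/x}\quad\text{for }0<x\le1.\tag{3.2}$$

**Theorem 2.** *Assume (C1), (C3), (3.2) and Gaussian errors. Let $\tilde N_n$ be any estimators, which may use $c$, $\sigma$, $N_0$ and the law of $X$. For $0<C<1$, put*
$$\pi_n(p)=\sup_{\beta\in\mathcal B_n(p,N_0)}\Pr\{\Delta_\beta(\tilde N_n)>CR_n(\beta,p)\}.$$

*(a) If $0\le p_1<p_2\le\bar p$, then $\sup_{p_1\le p\le p_2}\pi_n(p)\to1$.*

*(b) For Lebesgue almost every $p\in[0,\bar p]$, $\limsup_n\pi_n(p)=1$.*

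Part (b) shows that, even without uniformity in $p$, an estimator can beat the constant only on a null set of exponents. For $p>1$, the lower bound holds within the Lipschitz slopes considered by Huang and Wang (2022). The two theorems immediately give the exact minimax result.

**Corollary 1.** *Assume (C1)–(C3), (3.2), $\ell<1/4$ and Gaussian errors. If $0\le p_1<p_2\le\bar p$, then*
$$\lim_{n\to\infty}\ \inf_{\tilde N}\ \sup_{p_1\le p\le p_2}\ \sup_{\beta\in\mathcal B(p)}\Pr\{\Delta_\beta(\tilde N)>CR_n(\beta,p)\}=\begin{cases}1,&0<C<1,\\0,&C>1.\end{cases}$$

## 4. Examples

Assumptions (C2) and (C3) concern only the covariance, so the following predictors need not be Gaussian.

**Proposition 2.** *Both (C2) and (C3) hold in each of the following cases.*

*Case I. The covariance is stationary, with $\|g\|_X^2=(2\pi)^{-1}\int|\hat g|^2\varrho$. Here $\varrho$ is positive and continuous, and $|\omega|^{2\alpha}\varrho(\omega)\to\kappa\in(0,\infty)$ as $|\omega|\to\infty$.*

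*Case II. The covariance is that of fractional Brownian motion with index $H\in(0,1)$. Here $\alpha=H+1/2$ and $\kappa=\Gamma(2H+1)\sin(\pi H)$.*

*Case III. The covariance is $\int_0^{\min(s,t)}\kappa(u)\,du$, with $\kappa$ positive and continuous. Here $\alpha=1$.*

Case I includes all Matérn covariances. Assumption (C2) is preserved when the covariance is increased. Theorem 1 therefore also applies under the one-sided condition $\|g\|_X^2\ge\kappa(2\pi)^{-1}\int(1+\omega^2)^{-\alpha}|\hat g|^2$.

For standard Brownian motion, (1.2) becomes

$$R_n=B^{(2p+2)/(2p+3)}\Big\{\frac{2(p+1)^2(2p+3)\sigma^2\log\log n}{c^2n}\Big\}^{1/(2p+3)}.$$

At $p=1$ this is $B^{4/5}\{40\sigma^2\log\log n/(c^2n)\}^{1/5}$, whereas the bound of Huang and Wang (2022) is of larger order than $n^{-1/6}$. In general, $R_n$ is smaller than $n^{-1/(4p+2)}$ by a power of $n$ exactly when $\alpha<p+1/2$. For smoother predictors, the slower rate is unavoidable in the sense of Theorem 2.

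## 5. Concluding Remarks

For locally self-similar predictors and Gaussian errors, we have found the exact adaptive error of region selection over the classes $\mathcal B(p)$. The same error is attained under (C1) without Gaussianity.

The results have several limits. Theorem 2 does not give the minimax risk at a single known $p$. In particular, if the slope is known to jump and to be smooth elsewhere, the results of Goldenshluger et al. (2006) suggest that a faster rate is possible. Assumption (C2) excludes finite-rank covariances and predictors with analytic paths. Finally, the results are asymptotic and $\log\log n$ grows slowly. The thresholds may need calibration in practice, and we report no numerical study.

## Supplementary Materials

### S1. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The B-splines are nonnegative, sum to one, and satisfy $\int B_k\le(d+1)/P$. By the Cauchy–Schwarz inequality,

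$$\sum_k\langle X_i,B_k\rangle^2\le\sum_k\int B_k\int X_i^2B_k\le(d+1)\|X_i\|^2/P .$$

Thus $n^{-1}\boldsymbol Z^T\boldsymbol Z$ has trace $O_p(P^{-1})$. Its smallest eigenvalue is at most its trace divided by $P+d$. ∎

**Proof of Proposition 2.** In Case I, Parseval's identity and the Cauchy–Schwarz inequality give

$$\langle F_h,g\rangle^2\le\|g\|_X^2\,\frac1{2\pi}\int|\hat F_h|^2\varrho^{-1}.$$

A change of variables gives

$$\int|\hat F_h|^2\varrho^{\pm1}=h^{1\pm2\alpha}\int\Big|\sum_be^{-iux_{b,h}/h}\hat f_b(u)\Big|^2\{h^{-2\alpha}\varrho(u/h)\}^{\pm1}du .$$

The last factor converges to $(\kappa|u|^{-2\alpha})^{\pm1}$. It is bounded by a multiple of $|u|^{-2\alpha}$ for the upper sign, and of $1+|u|^{2\alpha}$ for the lower sign. By dominated convergence, replacing it by its limit changes the integral by $o(1)$. The cross terms then tend to zero by the Riemann–Lebesgue lemma. The lower sign gives (C2) and the upper sign gives (C3).

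In Case II, the spectral representation is $\|g\|_X^2=(2\pi)^{-1}\int|\hat g-\hat g(0)|^2\varrho$, with $\varrho(\omega)=\kappa|\omega|^{-2\alpha}$. For (C2), we have $\int\hat F_h=2\pi F_h(0)=0$, so $\hat g$ may be replaced by $\hat g-\hat g(0)$ in Parseval's identity. For (C3), finiteness of $|f_b|_{-\alpha}$ forces $\hat f_b(0)=0$. The preceding calculation applies to both.

In Case III, put $\tilde g(t)=\int_t^1g$. Then $\|g\|_X^2=\int\kappa\tilde g^2$, and for smooth $F_h$ we have $\langle F_h,g\rangle=\int F_h'\tilde g$. Hence $\langle F_h,g\rangle^2\le\|g\|_X^2\int(F_h')^2/\kappa$. The summands of $F_h$ eventually have disjoint supports, which gives (C2). If $|f_b|_{-1}<\infty$, then $f_b$ has a compactly supported primitive with $L^2$ norm $|f_b|_{-1}$. This gives (C3). ∎

### S2. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** By (1.1) and (2.1),

$$Z_\theta=\xi_\theta+\{[g_\theta,\beta]_n-\langle g_\theta,\beta\rangle\}/D_\theta,\qquad |\langle g_\theta,\beta\rangle|\le D_\theta\|\beta\| .$$

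The minimizer satisfies $[g_\theta,g-g_\theta]_n\ge0$ for all $g\in\mathcal K_\theta$. In (a), taking $g=g_\theta\pm\beta$ gives $[g_\theta,\beta]_n=0$. In (b), taking $g=\beta/y$ gives $[g_\theta,\beta]_n\ge yD_\theta^2$. ∎

**Proof of Lemma 2.** For $f=(u,g)\in\mathbb R\times L^2[0,1]$, define

$$U_i(f)=u+\langle X_i-\mu,g\rangle,\qquad V(f)=u^2+\|g\|_X^2,\qquad T_i(f)=\sum_{l\ne i}U_l(f)^2+\|g\|^2 .$$

Then $EU_i(f)^2=V(f)$, and $E|U_i(f)|^r\le K'V(f)^{r/2}$ for a constant $K'$.

*(a)* We use truncation, as in the small-ball method of Koltchinskii and Mendelson (2015). We claim that, for some $\rho_n\to0$ with $\rho_n\le1/2$, the event

$$\mathcal E_n=\{T_i(f)\ge(1-\rho_n)nV(f)\text{ for all }i\text{ and }f\}$$

has probability tending to one. By homogeneity we may take $V(f)=1$. The inequality is then automatic if $\|g\|^2>n$, so it suffices to consider $\mathcal F=\{f:V(f)=1,\ \|g\|^2\le n\}$.

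Let $\lambda_k$ be the covariance eigenvalues, and put $\mathrm{df}_n=1+\sum_k\lambda_k/(\lambda_k+n^{-1})$. Since $\sum\lambda_k<\infty$, dominated convergence gives $\mathrm{df}_n/n\to0$. In eigenfunction coordinates, each $f\in\mathcal F$ satisfies $u^2+\sum_k(\lambda_k+n^{-1})g_k^2\le2$. For independent random signs $e_l$, the Cauchy–Schwarz inequality therefore gives

$$E\sup_{\mathcal F}\Big|\frac1n\sum_le_lU_l(f)\Big|\le(2\,\mathrm{df}_n/n)^{1/2}.$$

If $\phi$ is Lipschitz and $\phi(0)=0$, the symmetrization and contraction inequalities bound $E\sup_{\mathcal F}|n^{-1}\sum_l\phi(U_l)-E\phi(U_1)|$ by $4\operatorname{Lip}(\phi)$ times this expectation (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Take $\phi(x)=\min(x^2,M^2)$. Then $\operatorname{Lip}(\phi)=2M$, and $E\phi(U_1)\ge1-K'M^{2-r}$ on $\mathcal F$. Omitting one summand costs at most $M^2$, so

$$\min_i\inf_{\mathcal F}\frac{T_i(f)}n\ge1-K'M^{2-r}-O_p\{M(\mathrm{df}_n/n)^{1/2}\}-\frac{M^2}n .$$

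Choosing $M=(n/\mathrm{df}_n)^{1/4}$ proves the claim. Part (a) follows on taking $u=-\langle\bar X-\mu,g\rangle$.

*(b)* The pair $f_\theta=(-\langle\bar X-\mu,g_\theta\rangle,g_\theta)$ minimizes $T_i+U_i^2$ over $\mathbb R\times\mathcal K_\theta$. The minimum is $D_\theta^2$, and $w_{\theta i}=U_i(f_\theta)/D_\theta$.

Let $f^{(i)}$ minimize $T_i$ over the same set. It exists and is unique because $T_i$ is the square of an equivalent Hilbert norm, and it is independent of $X_i$. The two minimizing properties give

$$U_i(f_\theta)^2\le U_i(f^{(i)})^2,\qquad D_\theta^2\ge T_i(f^{(i)}).$$

On $\mathcal E_n$, it follows that $w_{\theta i}^2\le2U_i(f^{(i)})^2/\{nV(f^{(i)})\}$ almost surely, with $0/0=0$. Conditioning on $f^{(i)}$ yields

$$E\Big(1_{\mathcal E_n}\sum_i|w_{\theta i}|^r\Big)\le2^{r/2}K'n^{1-r/2}.\tag{S.1}$$

Choose $\phi$ with $1\{|v|>x+1\}\le\phi(v)\le1\{|v|>x\}$ and with three derivatives bounded uniformly in $x$. Its second-order Taylor remainder at increment $v$ is $O\{\min(v^2,|v|^3)\}=O(|v|^r)$. Condition on the curves, and replace the variables $\varepsilon_i/\sigma$ one at a time by independent standard normals, as in Lindeberg's method. This changes $E\phi(\xi_\theta/\sigma)$ by $O(\sum_i|w_{\theta i}|^r)$. The resulting normal variable has variance at most one, so (S.1) proves (b).

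*(c)* Put $\Xi=\sum_i\varepsilon_i(X_i-\bar X)$ and $\Sigma=\sum_i(\varepsilon_i-\bar\varepsilon)^2$. Then $\|\Xi\|=O_p(n^{1/2})$. The objective in (2.2) is at least $\Sigma-2\|\Xi\|(\|g\|+\|\beta\|)+n^{1/2}\|g\|^2$. Minimizing this expression, and also evaluating the objective at $g=\beta$, gives

$$\Sigma-2\|\Xi\|\|\beta\|-n^{-1/2}\|\Xi\|^2\le n\hat\sigma^2\le\Sigma+n^{1/2}\|\beta\|^2 .$$

The Marcinkiewicz–Zygmund law of large numbers gives $\Sigma/n-\sigma^2=O_p(n^{2/r-1})$, which proves (c). ∎

### S3. Two Extremal Functions

The constant $\Omega(p)$ comes from the following lemma. We repeatedly use the scaling identity $|f(\cdot/h)|_s^2=h^{1-2s}|f|_s^2$.

**Lemma 3.** *Let $0<\zeta<1$.*

*(a) For $p\ge0$, there is a smooth $\psi\ge0$, supported in some interval $[-M,1]$, such that $|\psi|_\alpha\le1$ and $\int_0^1t^p\psi(t)\,dt\ge(1-\zeta)\Omega(p)^{1/2}$.*

*(b) For $p>0$, there is a bounded, compactly supported $G$ that vanishes on $(-\infty,0]$ and satisfies $G(t)\ge t^p$ on $[0,1]$ and $|G|_{-\alpha}^2\le(1+\zeta)\Omega(p)$. If $p\ge1$, then $G$ can be taken to be Lipschitz.*

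**Proof.** For $s>0$ and $\lambda\ge0$, let $k_{s,\lambda}(t)=1\{t>0\}t^{s-1}e^{-\lambda t}/\Gamma(s)$. When $\lambda>0$, its Fourier transform has modulus $(\lambda^2+\omega^2)^{-s/2}$. Hence

$$|k_{s,\lambda}*f|_s\le\|f\|,\tag{S.2}$$

and the same holds for the reflected kernel. The beta integral gives

$$F_0(t):=(k_{\alpha,0}*t_+^p)(t)=\frac{\Gamma(p+1)}{\Gamma(p+\alpha+1)}t_+^{p+\alpha},\qquad\int_0^1F_0^2=\Omega(p).$$

Here and below, $t_+^0=1\{t>0\}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1/2]$ and zero on $[1,\infty)$.

*(a)* Choose a smooth $f\ge0$, compactly supported in $(0,1)$, with $\|f\|=1$ and $\int fF_0$ arbitrarily close to $\Omega(p)^{1/2}$. For $\lambda>0$, put

$$\psi_\lambda(t)=\int k_{\alpha,\lambda}(u-t)f(u)\,du .$$

This function is smooth and nonnegative, vanishes for $t\ge1$, and decays exponentially together with all its derivatives. By (S.2), $|\psi_\lambda|_\alpha\le1$. As $\lambda\downarrow0$, Fubini's theorem and monotone convergence give $\int_0^1t^p\psi_\lambda\to\int fF_0$.

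For fixed $\lambda$, the functions $\psi_\lambda(t)\chi(-t/M)$ converge to $\psi_\lambda$ in every Sobolev norm as $M\to\infty$. Take $\lambda$ small, then $M$ large, and normalize.

*(b)* Multiply $F_0$ by a smooth cutoff that equals one on $(-\infty,1]$ and vanishes shortly after $1$. The product $F$ has $\|F\|^2$ arbitrarily close to $\Omega(p)$.

Let $q=\lceil\alpha\rceil$ and $s=q-\alpha\in[0,1)$. Put $\Phi=k_{s,0}*F$, with $\Phi=F$ if $s=0$. On $(-\infty,1]$,

$$\Phi(t)=\frac{\Gamma(p+1)}{\Gamma(p+q+1)}t_+^{p+q}.$$

On $\mathbb R$, the function $\Phi$ differs from this power by a smooth function, because $F-F_0$ is smooth. Both $\Phi$ and $\Phi'$ grow at most polynomially.

For $\lambda>0$, the function $\Phi_\lambda=e^{-\lambda t}\Phi$ therefore lies in the Sobolev space $H^1(\mathbb R)$. It satisfies $|\Phi_\lambda|_s\le\|F\|$. This is immediate for $s=0$; otherwise it follows from (S.2) and $\Phi_\lambda=k_{s,\lambda}*(e^{-\lambda t}F)$.

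For $M\ge2$, let $G$ be the $q$th derivative of $\Phi_\lambda\chi(\cdot/M)$. As $M\to\infty$, convergence in $H^1$ gives

$$|G|_{-\alpha}=|\Phi_\lambda\chi(\cdot/M)|_s\to|\Phi_\lambda|_s\le\|F\| .$$

By Leibniz's rule, $G(t)=t^p\{1+O(\lambda)\}$ uniformly on $[0,1]$. Moreover, $G$ is $t_+^p$ times a smooth function near zero, and is smooth elsewhere. Take $\lambda$ small and $M$ large, and multiply $G$ by a constant slightly larger than one. ∎

### S4. Proof of Theorem 1

It suffices to treat an arbitrary sequence $p=p_n$, $\beta=\beta_n\in\mathcal B(p_n)$. Passing to subsequences, we may assume that $B$, $o_b$ and $s_b$ are constant, that $p\to p_*$, and that $z_b\to z_b^*$. Stars denote limiting values. Throughout, $n$ is large and we work on $\mathcal E_n$.

Suppose $B\ge1$; the case $B=0$ is settled in Part 3. Write $N=N(\beta)$ and $R=R_n(\beta,p)$. We have $nR^\gamma\asymp L_n$ and $\gamma\ge2\alpha+1>2$. Hence $n^{-1/2}\le R\le n^{-c_0}$ for some $c_0>0$.

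**Part 1: null cells and single active cells.** Take a smooth $\varphi\ge0$, compactly supported in $(0,1)$, with $\int\varphi=1$. Let $\theta$ consist of one cell $[x,x+h_j]$, $j\ge j_0$, with height one. Then $|\langle\varphi\{(\cdot-x)/h_j\},g_\theta\rangle|\ge h_j$. By compactness of $[0,1]$, (C2) holds for this bump uniformly in $x$. Together with Lemma 2(a), it gives

$$D_\theta\ge c_1n^{1/2}h_j^{\alpha+1/2}\tag{S.3}$$

for a constant $c_1>0$.

Let $\mathcal N_j$ be the collection of level-$j$ cells contained in $N\cap\bigcup_b[z_b-mh_j,z_b+mh_j]$. It has at most $Bm$ members. Let $Q_{b,j}$ be the level-$j$ cell on the active side of $z_b$ whose distance from $z_b$ lies in $[h_j,2h_j)$. On this cell, $s_b\beta\ge ch_j^p$.

Consider all templates on $\mathcal N_j$ or on $Q_{b,j}$, for $j_0\le j\le J$, together with all single-cell templates of level $j_0$. They are nonrandom, and their number is at most $\exp\{L_n+O(m\log m)\}$. Apply Lemma 2(b) with $x=\tau_n-L_n^{1/4}/2-1$. Since $x^2/2-L_n\asymp L_n^{3/4}$ and $m\log m=o(L_n^{3/4})$, with probability tending to one all these templates satisfy

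$$|\xi_\theta|\le\sigma(\tau_n-L_n^{1/4}/2).\tag{S.4}$$

Also, $\tau_n|\hat\sigma-\sigma|=o_p(1)$ by Lemma 2(c).

Let $j_1$, $j_*$ and $j_2$ be the last levels at which $h_j$ is at least $C_0R$, $\eta R$ and $R/m^2$, respectively. The large constant $C_0\ge1$ is chosen below, and the small constant $\eta>0$ in Part 2. For large $n$, we have $j_0<j_1<j_*<j_2\le J$. The following statements hold with probability tending to one.

**(E1)** $S(\mathcal N_j)\le\tau_n$ for $j_0\le j\le J$, and $S(Q)\le\tau_n$ for every level-$j_0$ cell $Q\subset N$.

**(E2)** $S(Q_{b,j})>\tau_n$ for all $b$ and $j_0\le j\le j_1$. Also, $S(Q)>\tau_n$ for every level-$j_0$ cell on which $\beta$ has constant sign and $|\beta|\ge n^{-1/4}$.

**(E3)** $S(Q)\le\tau_n'$ for every $Q\in\mathcal N_j$ with $j_1<j\le j_2$.

**(E4)** $S(Q_{b,j_*+1})>\tau_n'$ for all $b$.

Statement (E1) follows from (S.4) and Lemma 1(a).

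For (E2), use Lemma 1(b), (S.3) and (S.4). On $Q_{b,j}$ with $j\le j_1$, the term $yD_\theta$ is at least $cc_1n^{1/2}h_j^{\gamma/2}$. This exceeds $3\sigma\tau_n$ if $C_0$ is large enough, and we fix such a $C_0$. On the other cells in (E2), $yD_\theta$ is at least $n^{1/4-o(1)}$.

Statement (E3) involves $O(m^2\log m)$ templates. It follows from Lemma 1(a) and Lemma 2(b) with $x=\tau_n'/2$.

For (E4), the term $yD_\theta$ is at least a positive multiple of $L_n^{1/2}$. The $B$ noise terms are $O_p(1)$, because $E\xi_\theta^2\le\sigma^2$.

**Part 2: pooled templates.** Let $\delta'=\delta/(4B)$, and define the finite set

$$\mathcal V=\Big\{e\in(\delta'\mathbb Z)^B\cap[0,6C_0]^B:\ \sum_be_b\ge1+\delta/2\Big\}.$$

Choose $\zeta>0$ with $(1-2\zeta)(1+\delta/2)>1$. Take $\psi$ and $M$ from Lemma 3(a) for the exponent $p_*$.

Near $z_b$, use the coordinate $x=o_b(t-z_b)/R$. In this coordinate, cells of level $j_*$ have width less than $2\eta$. For $e\in\mathcal V$, define a template $\theta(e)$ as follows. For each $b$ with $e_b>0$, include the level-$j_*$ cells that meet $\{-Me_b\le x\le e_b\}$, with sign $s_b$ and height

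$$v_Q=\big\lfloor\eta^{-1}\inf_Qx_+^p\big\rfloor .$$

On each such cell, $\eta v_Q\ge(x-2\eta)_+^p-\eta$. For small fixed $\eta$, the heights are bounded in $n$ and are not all zero, so $\theta(e)$ is a template for large $n$. By (B2), $\beta/y\in\mathcal K_{\theta(e)}$ with $y=c\eta R^p$.

Put $g=yg_{\theta(e)}$, $\kappa_b=\kappa(z_b^*)$ and $V_e=\sum_b\kappa_be_b^{\gamma_*}$. Define

$$\Psi(t)=\sum_{b:e_b>0}s_b\kappa_be_b^{p_*+2\alpha}\,\psi\Big\{\frac{o_b(t-z_b)}{e_bR}\Big\}.$$

Since $\psi\ge0$, the constraints on $g$ imply

$$\langle\Psi,g\rangle\ge cR^{p+1}\sum_{b:e_b>0}\kappa_be_b^{p_*+2\alpha}\int\psi(x/e_b)\{(x-2\eta)_+^p-\eta\}\,dx .$$

As $n\to\infty$ and then $\eta\to0$, the integral tends to $e_b^{p_*+1}\int_0^1x^{p_*}\psi(x)\,dx$. We can therefore fix $\eta\le\min\{\delta'/8,1/(3B)\}$ so that, for large $n$ and all $e\in\mathcal V$,

$$\langle\Psi,g\rangle\ge(1-2\zeta)c\,\Omega(p_*)^{1/2}R^{p+1}V_e .$$

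On the other hand, (C2) with $h=R$ gives

$$\langle\Psi,g\rangle^2\le\{V_e+o(1)\}R^{1-2\alpha}\|g\|_X^2 .$$

By Hölder's inequality, $V_eW_*\ge(\sum_be_b)^{\gamma_*}\ge(1+\delta/2)^2$. Combining these three bounds with Lemma 2(a) and (3.1), we obtain

$$\begin{aligned}y^2D_{\theta(e)}^2=\|g\|_n^2&\ge\{1-o(1)\}(1-2\zeta)^2c^2\Omega(p_*)\,nR^\gamma V_e\\&\ge\{1-o(1)\}(1-2\zeta)^2(1+\delta/2)^2\,2\sigma^2L_n .\end{aligned}$$

The set $\mathcal V$ is finite, so $\max_e|\xi_{\theta(e)}|=O_p(1)$. By Lemma 1(b) and the choice of $\zeta$, the following also holds with probability tending to one.

**(E5)** $Z_{\theta(e)}>\hat\sigma\tau_n$ for every $e\in\mathcal V$.

The rest of the proof is deterministic, given (E1)–(E5).

**Part 3: the initial intervals.** By (E2), Step 1 does not keep the cells $Q_{b,j_0}$. These cells divide $[0,1]$ into stretches of two kinds.

A stretch of the first kind lies in an active interval. By (B3), each of its subintervals of length $(\log n)^{-1/2}$ contains a level-$j_0$ cell on which $\beta$ has constant sign and $|\beta|\ge\exp\{-\Lambda(\log n)^{1/2}\}\ge n^{-1/4}$. By (E2), no run in this stretch survives.

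A stretch of the second kind is a null interval, enlarged by less than $2h_{j_0}$ at each boundary point. By (E1), one run contains all the cells inside that null interval. Any other run in the stretch is too short to survive. After extension, the surviving run covers the null interval.

The free ends thus correspond one-to-one to $z_1,\dots,z_B$. If $B=0$, the same argument uses only the level-$j_0$ parts of (E1) and (E2), and gives $\hat N=N$.

Let $d_b(j)$ be the signed distance from $z_b$ to its free end after level $j$, counted as positive on the active side. It is nonincreasing in $j$, and $0\le d_b(j_0)\le3h_{j_0}$. Each end moves by at most $mh_{j_0}=o(1)$ in total, so different ends do not interfere.

**Part 4: refinement.** Step 2(a) has the following two properties, where $\tau$ is the current threshold.

(i) If $d_b(j-1)\ge0$ and $S(Q)\le\tau$ for all $Q\in\mathcal N_j$, then $d_b(j)\ge0$. Indeed, every inspected cell contained in $N$ belongs to $\mathcal N_j$. Cell $k$, if it exists, therefore reaches into the active side, and it is retained.

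(ii) If $d_b(j-1)\le mh_j$ and $S(Q_{b,j})>\tau$, then $d_b(j)\le3h_j$. Indeed, either $Q_{b,j}$ is already outside the interval, or it is inspected and all cells beyond it are removed.

For $j_0\le j\le j_1$, we claim that $0\le d_b(j)\le3h_j$ and that the threshold is still $\tau_n$. Suppose this holds at level $j-1$. Then $d_b(j-1)\le6h_j\le mh_j$, so (i), (ii), (E1) and (E2) give the bounds at level $j$. These bounds imply $\mathcal Q_j\subset\mathcal N_j$. By (E1), Step 2(b) leaves the threshold unchanged, which proves the claim.

By (i) and (E3), whichever threshold is in force,

$$0\le d_b(j)\le6C_0R,\qquad j_1\le j\le j_2 .$$

After level $j_2$, each end moves by at most $mh_{j_2}<2R/m$. Therefore

$$|N\setminus\hat N|\le2BR/m,\qquad|\hat N\setminus N|\le\sum_bd_b(j_*+1).\tag{S.5}$$

It remains to bound the last sum by $(1+\delta)R$. This is immediate if $\sum_bd_b(j_*)\le(1+\delta)R$. Otherwise, put

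$$e_b=\delta'\max\big\{\lfloor d_b(j_*)/(\delta'R)\rfloor-1,\ 0\big\}.$$

Then $e\in\mathcal V$, and $e_b\le d_b(j_*)/R-\delta'$ whenever $e_b>0$.

The cells of $\theta(e)$ near $z_b$ lie in $\{x\le e_b+2\eta\}$. Since $8\eta\le\delta'$, at least three cells separate them from the free end. Their numbers, counted from that end, are bounded in $n$, and so are at most $m$. They therefore belong to $\mathcal Q_{j_*}$.

By (E5), the threshold at level $j_*+1$ is $\tau_n'$. Since $6C_0R\le mh_{j_*+1}$, property (ii) and (E4) give

$$\sum_bd_b(j_*+1)\le3Bh_{j_*+1}\le3B\eta R\le R .$$

In both cases, $|\hat N\setminus N|\le(1+\delta)R$. The theorem follows from (S.5), because $m\to\infty$ and $\delta$ is arbitrary. ∎

### S5. Proof of Theorem 2

We use the change of measure familiar from the strong converse of Wolfowitz (1957). The averaging over $p$ is in the spirit of Rissanen (1984).

Fix $C<C'<C_1<C_2<C_3<1$ and $p_0\in(0,\bar p)\setminus\{1\}$. Let $\Pi=[p_0,p_0+\eta]$, where $\eta>0$ is sufficiently small; in particular, $\Pi\subset(0,\bar p)\setminus\{1\}$. All estimates below are uniform in $p\in\Pi$.

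Let $z_b$ and $o_b$ refer to $N_0$, and put $\kappa_b=\kappa(z_b)$ and $\gamma_0=2p_0+2\alpha+1$. Write $W(p)$ and $R_p$ for the quantities in (3.1) at these boundary points.

**Part 1: the alternatives.** Define

$$e_b=\frac{\kappa_b^{-1/(\gamma_0-1)}}{\sum_l\kappa_l^{-1/(\gamma_0-1)}},\qquad\text{so that}\qquad\sum_be_b=1,\quad\sum_b\kappa_be_b^{\gamma_0}=\frac1{W(p_0)} .$$

Take $G$ from Lemma 3(b) for the exponent $p_0$, with $\zeta$ so small that $(1+\zeta)C_2^{\gamma_0}<C_2$. Set

$$f_b(x)=(C_2e_b)^{p_0}G\Big(\frac{o_bx+C_1e_b}{C_2e_b}\Big),\qquad g_p(t)=cR_p^p\sum_bf_b\Big(\frac{t-z_b}{R_p}\Big).$$

For large $n$, the summands have disjoint supports inside $(0,1)$. Let $\nu=1$ if $p_0>1$, and $\nu=p_0/2$ otherwise. Put

$$\beta_0(t)=2c\operatorname{dist}(t,N_0)^\nu,\qquad\beta_p=\beta_0+g_p .$$

Let $N_p$ be obtained from $N_0$ by moving each $z_b$ to $z_b-o_bC_1e_bR_p$. Then $N_p\subset N_0$ and $|N_0|-|N_p|=C_1R_p$, and $\beta_p$ vanishes on $N_p$. We claim that, for large $n$,

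$$\beta_p(t)\ge c\operatorname{dist}(t,N_p)^p,\qquad0\le t\le1 .\tag{S.6}$$

Suppose first that $u=o_b(t-z_b)/R_p+C_1e_b$ lies in $[0,C_2e_b]$ for some $b$. Then $\operatorname{dist}(t,N_p)=R_pu$ and $g_p(t)\ge cR_p^pu^{p_0}\ge c(R_pu)^p$. Since $\beta_0\ge0$, (S.6) holds.

At any other point outside $N_p$, the distance $s=\operatorname{dist}(t,N_0)$ is at least $(C_2-C_1)R_p\min_be_b$. Since $\operatorname{dist}(t,N_p)\le s+R_p$, it suffices to show that

$$(s+R_p)^p+\|G\|_\infty R_p^p\le2s^\nu .$$

If $s\le R_p^{1/2}$, the left side is $O(s^p)=o(s^\nu)$, because $\nu<p_0$. If $s>R_p^{1/2}$, it is $\{1+o(1)\}s^p\le\{1+o(1)\}s^\nu$. This proves (S.6).

Inequality (S.6) gives $N(\beta_p)=N_p$ and (B2). Applied on the middle third of an interval, it gives (B3), by (3.2). Also, $\|\beta_p\|\le2c+o(1)\le\Lambda$. If $p_0>1$, the Lipschitz constant of $\beta_p$ is at most $2c+O(R_p^{p-1})\le3c$. Thus $\beta_p\in\mathcal B_n(p,N_0)$.

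By (C3) and (3.1),

$$\frac{n\|g_p\|_X^2}{2\sigma^2}\le\Big\{(1+\zeta)C_2^{\gamma_0}\frac{\Omega(p_0)W(p)}{\Omega(p)W(p_0)}+o(1)\Big\}L_n\le C_2L_n .\tag{S.7}$$

The last inequality holds for all sufficiently small $\eta$ and large $n$, by continuity of $\Omega$ and $W$.

**Part 2: likelihood ratios.** Let $\mathbb P_0$ be the law of the sample with slope $\beta_0$ and intercept zero. Let $\mathbb P_p$ be the law with slope $\beta_p$ and intercept $-\langle\mu,g_p\rangle$. With $u_i=\langle X_i-\mu,g_p\rangle$, we have, under $\mathbb P_p$,

$$\log\frac{d\mathbb P_p}{d\mathbb P_0}=\frac1{2\sigma^2}\sum_iu_i^2+\frac1{\sigma^2}\sum_iu_i\varepsilon_i .$$

If $\|g_p\|_X=0$, both terms vanish. Otherwise the variables $u_i^2/\|g_p\|_X^2$ have mean one and, by (C1), uniformly bounded moments of order $r/2>1$. The weak law of large numbers therefore holds uniformly for them. By (S.7), the first term is at most $\{C_2+o_p(1)\}L_n$. The second has mean zero and variance at most $2L_n$.

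Hence $d\mathbb P_p/d\mathbb P_0\le e^{C_3L_n}$ with $\mathbb P_p$-probability tending to one. Uniformly over events $E$, it follows that

$$\mathbb P_p(E)\le(\log n)^{C_3}\,\mathbb P_0(E)+o(1).\tag{S.8}$$

**Part 3: one estimate can serve few exponents.** Continuity of $\kappa$ gives $R_n(\beta_p,p)/R_p\to1$. For large $n$, the event $\{\Delta_{\beta_p}(\tilde N_n)\le CR_n(\beta_p,p)\}$ is therefore contained in

$$E_p=\big\{(C_1-C')R_p\le|N_0|-|\tilde N_n|\le2R_p\big\}.$$

Thus $\pi_n(p)\ge1-\mathbb P_p(E_p)$. By (3.1),

$$\log R_p=-\frac{\log(n/L_n)}{2p+2\alpha+1}+O(1).$$

If $E_p$ and $E_{p'}$ both occur, then $|\log R_p-\log R_{p'}|=O(1)$, and so $|p-p'|=O(1/\log n)$. Consequently $\int_\Pi1_{E_p}\,dp=O(1/\log n)$, uniformly over samples. Fubini's theorem and (S.8) now give

$$\int_\Pi\mathbb P_p(E_p)\,dp\le O\{(\log n)^{C_3-1}\}+o(1)\to0 .\tag{S.9}$$

Choosing $\Pi\subset[p_1,p_2]$ proves (a).

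For (b), Fatou's lemma and (S.9) give $\liminf_n\mathbb P_p(E_p)=0$ for almost every $p\in\Pi$. The argument applies to every $p_0\in(0,\bar p)\setminus\{1\}$ and every sufficiently small $\eta$. By Vitali's covering theorem, countably many such intervals $\Pi$ cover almost all of $[0,\bar p]$. ∎
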